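\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{proof}[1][Proof]{\noindent{\em #1.}}{\hfill$\Box$\par\vspace{4mm}}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
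\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\mc}{mc}

\begin{document}

\title{\bf SVD or NP-Hard: A Dichotomy for Least Squares Low-Rank Approximation of Hypercomplex Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the complexity of best low-rank approximation for matrices with several channels. Fix any bilinear product between finite-dimensional real spaces, with algebraic structure constants and a Euclidean norm on its values, and let the rank be part of the input. Either the product is an orthogonal sum of real, complex and quaternion matrix products, and truncated singular value decompositions solve the problem, or it is NP-hard to compute the optimal error to inverse polynomial accuracy. For an algebra with identity, the first case occurs exactly when the set of real counterparts of its elements is closed under multiplication and transposition. The second case includes the octonions, the dual quaternions, and the compression of a color image by quaternion factors when the error is measured in the three color channels only. Best low-rank approximation by pure quaternion matrices is NP-hard in the same sense.
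\end{abstract}

\vspace{3mm}
{\bf Keywords.} Quaternion matrix; singular value decomposition; low-rank approximation; NP-hardness; color image compression

\vspace{3mm}
{\bf AMS subject classifications.} 65F55, 15B33, 15A69, 68Q17

\section{Introduction}\label{sec1}
Quaternion matrices have a singular value decomposition (SVD) \cite{zhang}, and its truncations are best low-rank approximations, as in the theorem of Eckart and Young \cite{ey}. The decomposition can be computed by bidiagonalization \cite{sl} or by the structure-preserving Jacobi method of Ma and Bai \cite{mb}, who use it to compress color images. In this application the three color channels are the imaginary parts of a quaternion matrix. The truncated SVD, however, minimizes an error in four channels, one of which is never displayed. One would like to minimize the visible error instead, to weight the channels, or to treat more channels with a larger algebra such as the octonions. This raises the question of which products allow optimal compression in polynomial time.

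Several generalizations of the SVD are known. In \cite{gm}, Ginzberg and Mavroyiakoumou studied the SVD over associative real algebras. In \cite{khan}, Kilmer et al.\ proved an Eckart--Young theorem for tubal products defined by a unitary transform, and Mor \cite{mor} determined all transforms for which the tubal truncations are optimal. In \cite{hk}, Hoyos and Kileel treated SVDs and their truncations over $*$-algebras. In \cite{sdn}, Song, Ding and Ng gave an iterative method for low-rank approximation by pure quaternion matrices. When a truncation fails to be optimal, some other efficient algorithm might still find the optimum. The hardness theorems of Hillar and Lim \cite{hl} for tensors and of Gillis and Glineur \cite{gg} for weighted approximation do not exclude this, since the number of slices or the weight pattern in their instances grows with the input.

In this paper, we prove a dichotomy for every fixed bilinear product with algebraic structure constants, the error being Euclidean and the rank being part of the input. If the product is an orthogonal sum of matrix products over $\R$, $\mathbb C$ and $\HH$, truncated SVDs give the answer. For every other product, computing the optimal error to inverse polynomial accuracy is NP-hard. No associativity, identity or involution is assumed. The first statement is the familiar one, and the second is our contribution. For algebras with identity, it shows that the two rules $\Gamma_{GH}=\Gamma_G\Gamma_H$ and $\Gamma_{G^*}=\Gamma_G^T$ for real counterparts, on which structure-preserving methods rest \cite[Lemma 2.1]{mb}, mark the exact boundary of tractability unless ${\rm P}={\rm NP}$.

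The proof rescales the multiplication table so that direct sums of many copies of it have a known family of best approximations. A small perturbation then produces a quadratic objective on this family, in which a maximum cut problem can be encoded. The rescaling is a relative of operator scaling \cite{gurvits}. The use of second-order effects is modeled on the perturbation gadgets of quantum complexity theory \cite{cm,kkr}.

Section \ref{sec2} fixes the notation and lists the standard facts that we need. Section \ref{sec3} states and proves the dichotomy. Section \ref{sec4} applies it to algebras, color images and weighted approximation, and section \ref{sec5} discusses what remains open.

\section{Preliminaries}\label{sec2}
Let $Z=\R^d$ with its standard inner product. Any other inner product is reduced to this one by choosing an orthonormal basis. A matrix $A\in Z^{m\times n}$ consists of $d$ real slices $A_c\in\R^{m\times n}$. Multiplication by real matrices, the block diagonal sum $A\oplus B$ and its $k$-fold version $A^{\oplus k}$ are defined slice by slice. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\dagger$ for the pseudoinverse. Put
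\[
\Phi_A(H)=\sum_c A_cHA_c^T,\qquad \Phi_A^*(G)=\sum_c A_c^TGA_c,\qquad \Psi_A=\Phi_A^*(I).
\]
The number $\size(A)=\rank\Phi_A(I)+\rank\Psi_A$ is the sum of the ranks of the two unfoldings of $A$, in which the slices are placed side by side or stacked. We call $A$ {\em concise} if $\size(A)=m+n$. A matrix $PAQ^T$ with real $P,Q$ is a {\em restriction} of $A$, and it is {\em equivalent} to $A$ if $P$ and $Q$ are invertible. Restriction does not increase the size. Every matrix is equivalent to a concise one bordered by zero rows and columns.

A {\em product} is a bilinear map $\mu:\R^e\times\R^{e'}\to Z$. Its {\em table} is the matrix $T\in Z^{e\times e'}$ with $\mu(u,v)=u^TTv$. The entries of the slices of $T$ are the structure constants. A matrix $Y$ has {\em rank at most $k$ over $\mu$} if
\[
Y_{ij}=\sum_{l=1}^k\mu(u_{il},v_{jl})\quad\mbox{for some } u_{il}\in\R^e,\ v_{jl}\in\R^{e'},
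\]
that is, if $Y$ is a restriction of $T^{\oplus k}$. We study
\[
d_k(A)=\inf\{\|A-Y\|: Y \mbox{ has rank at most $k$ over }\mu\}
\]
together with its relaxation $\tau_\sigma(A)=\min\{\|A-Y\|:\size(Y)\le\sigma\}$. Both are positively homogeneous and $1$-Lipschitz in $A$, and $d_k(A)\ge\tau_{k\size(T)}(A)$.

\begin{definition}\label{def:cl}
A product $\mu$, or its table, is {\em classical} if there are $D_t\in\{\R,\mathbb C,\HH\}$, surjective real linear maps
\[
\varphi:\R^e\to\bigoplus_t D_t^{a_t\times k_t},\qquad \psi:\R^{e'}\to\bigoplus_t D_t^{k_t\times b_t},
\]
and a real linear isometric embedding $\iota:\bigoplus_tD_t^{a_t\times b_t}\to Z$ such that $\mu(u,v)=\iota(\varphi(u)\psi(v))$. The matrix product is taken separately for each $t$.
\end{definition}

All projections in this paper are orthogonal, and $\Pi^\perp=I-\Pi$. Put
\[
E(A;\Pi,\Pi')=\|A-\Pi A\Pi'\|^2 .
\]
For $\sigma\le m+n$, the number $\tau_\sigma(A)^2$ is the minimum of $E$ over pairs of projections whose ranks add up to $\sigma$. Projections at distance less than $1$ have equal ranks, and projections of equal rank satisfy $\|P-\Pi\|^2=2\|P\Pi^\perp\|^2$. A nearest projection to a symmetric matrix is obtained by rounding its eigenvalues to $0$ or $1$, so it is a polynomial in that matrix.

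The first lemma is due to Eckart and Young \cite{ey} over $\R$. Over $\mathbb C$ and $\HH$ it follows from the SVD \cite[Theorem 7.2]{zhang} by passing to real counterparts.

\begin{lemma}\label{lem:ey}
Over $\R$, $\mathbb C$ or $\HH$, the first $r$ terms of an SVD form a best approximation of rank at most $r$ in the Frobenius norm.
\end{lemma}

The real pairs $(P,Q)$ with $PA=AQ$ form the {\em endomorphism algebra} $\End(A)$. A nonzero concise matrix is {\em indecomposable} if it is not equivalent to a direct sum of two nonzero concise matrices. A family of $d$ linear maps $\R^n\to\R^m$ is a module over a finite-dimensional algebra, the path algebra of the Kronecker quiver. Hence the theorems of Krull--Schmidt, Fitting, Wedderburn and Frobenius apply \cite{pierce}.

\begin{lemma}\label{lem:ks}
\begin{itemize}
\item[{\rm (1)}] A concise matrix is equivalent to a direct sum of indecomposable ones, which are unique up to order and equivalence.
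\item[{\rm (2)}] If $M$ is indecomposable, then $\End(M)$ is the direct sum of its radical, which is a nilpotent ideal, and a unital subalgebra $D$ isomorphic to $\R$, $\mathbb C$ or $\HH$.
\item[{\rm (3)}] If the $M_t$ are indecomposable and pairwise inequivalent, with division algebras $D_t$, then the quotient of $\End(\bigoplus_tM_t^{\oplus K})$ by its radical is $\bigoplus_tD_t^{K\times K}$.
\end{itemize}
\end{lemma}

Let $\mc(\cG)$ be the number of edges in a maximum cut of a graph $\cG$. We call $\cG$ {\em balanced} if some maximum cut has two sides of equal size. Two disjoint copies of any graph form a balanced graph, so the next lemma follows from \cite{gjs}.

\begin{lemma}\label{lem:mc}
It is NP-hard to compute $\mc(\cG)$ for balanced graphs.
\end{lemma}

\section{The dichotomy for bilinear products}\label{sec3}
The main result is the following.

\begin{theorem}\label{thm:main}
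Let $\mu$ be a fixed product with real algebraic structure constants.
\begin{itemize}
\item[{\rm (1)}] If $\mu$ is classical, then $d_k(A)$ is attained by truncating one real, complex or quaternion SVD for each index $t$ in Definition \ref{def:cl}. For rational $A$, it can be computed with error $2^{-\ell}$ in time polynomial in $\ell$ and the input length.
\item[{\rm (2)}] If $\mu$ is not classical, then there is a constant $c_0$ for which the following problem is NP-hard. Given $k$ and $A\in Z^{m\times n}$ whose slices have integer entries of modulus at most $(m+n)^{c_0}$, compute $d_k(A)$ with absolute error at most $1$.
\end{itemize}
\end{theorem}

We deduce part (2) from a stronger statement, in which the relaxation is almost exact.

\begin{theorem}\label{thm:gap}
Let $T$ be a fixed table with algebraic structure constants that is not classical. From a balanced graph $\cG$ with $\nu$ vertices one can compute in polynomial time an integer $k$, a rational matrix $\widehat A$ and rational numbers $\theta$ and $\Delta>0$ such that
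\begin{equation}\label{eq:gap}
\theta-\Delta\big(\mc(\cG)+\tfrac14\big)\le\tau_{k\size(T)}(\widehat A)^2\le d_k(\widehat A)^2\le\theta-\Delta\big(\mc(\cG)-\tfrac14\big).
\end{equation}
The matrix $\widehat A$ has at least $\nu$ rows, and $\|\widehat A\|$ and $1/\Delta$ are bounded by a polynomial in $\nu$.
\end{theorem}

We begin with a scaling that certifies best approximations. A concise matrix $A$ is called {\em normalized} if
\begin{equation}\label{eq:norm}
\Psi_A\succ I\qquad\mbox{and}\qquad\Phi_A(I-\Psi_A^{-1})=I.
\end{equation}
A direct sum of normalized matrices is normalized.

\begin{lemma}\label{lem:cert}
\begin{itemize}
\item[{\rm (1)}] Let $M$ be concise and let $H$ be symmetric positive definite. Then
\[
M[H]:=G^{-1/2}M\big(H+\Phi_M^*(G^{-1})^{-1}\big)^{1/2},\qquad G=\Phi_M(H),
\]
is normalized. If $M$ is normalized, then $M[I-\Psi_M^{-1}]=M$.
\item[{\rm (2)}] Let $A\in Z^{m\times n}$ be normalized, with $\Psi_A\succeq(1+\lambda)I$ and $0<\lambda\le1$, and put $V=A\Psi_A^{-1/2}$. Then $\|A\|^2=m+n$. If $\rank\Pi+\rank\Pi'=\sigma$ and $\Theta$ is the projection with kernel $\Psi_A^{1/2}\ker\Pi'$, then
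\begin{equation}\label{eq:cert}
E(A;\Pi,\Pi')\ge m+n-\sigma+\lambda\|\Pi V-V\Theta\|^2 .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(1) By conciseness, $G$ and $J=\Phi_M^*(G^{-1})$ are positive definite. Put $R=(H+J^{-1})^{1/2}$ and $A=G^{-1/2}MR$. Then $\Psi_A=RJR\succ I$, because $R^2\succ J^{-1}$. Moreover $R(I-\Psi_A^{-1})R=H$, which gives the second condition in (\ref{eq:norm}). For normalized $M$ and $H=I-\Psi_M^{-1}$ we get $G=I$ and $R=I$.

(2) Taking the trace in (\ref{eq:norm}) gives $\|A\|^2-n=m$. We also have $\Psi_V=I$ and $\Phi_A(I)=I+\Phi_V(I)$. The matrix $\Psi_A^{1/2}\Pi'^{\perp}\Psi_A^{1/2}$ has the same range as $\Theta^\perp$, and its nonzero eigenvalues are at least $1+\lambda$. Hence
\begin{align*}
E(A;\Pi,\Pi')&=\|\Pi^\perp A\|^2+\|\Pi A\Pi'^{\perp}\|^2\\
&\ge m-\rank\Pi+\|\Pi^\perp V\|^2+(1+\lambda)\|\Pi V\Theta^\perp\|^2\\
&=m-\rank\Pi+\|V\Theta^\perp\|^2+\|\Pi^\perp V\Theta\|^2+\lambda\|\Pi V\Theta^\perp\|^2 .
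\end{align*}
Finally, $\|V\Theta^\perp\|^2=n-\rank\Pi'$ and $\|\Pi V-V\Theta\|^2=\|\Pi^\perp V\Theta\|^2+\|\Pi V\Theta^\perp\|^2$.
\end{proof}

Let $M$ be indecomposable, and let $D$ be as in Lemma \ref{lem:ks}. Since $M$ is concise, each component of an endomorphism determines the other. We identify an endomorphism with its first component and mark the second by a prime, so that $\alpha M=M\alpha'$. The standard units of $D$ and their negatives form a finite group. After averaging the two inner products over this group and choosing orthonormal bases, conjugation in $D$ becomes transposition in both components. The two factors that turn $M$ into $M[I]$ then commute with $D$. Thus, up to equivalence, $M$ is normalized and $D$ is closed under transposition. We assume this from now on for every indecomposable matrix.

The next lemma recognizes the tables of real, complex and quaternion outer products.

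\begin{lemma}\label{lem:std}
Let $M$ be indecomposable, and let $N$ be the space of first components of $\End(M)$. Then $N+N^T\subseteq\range\Phi_M$. If equality holds, then $M$ is equivalent to the table of
\begin{equation}\label{eq:outer}
D^{a\times1}\times D^{1\times b}\to Z,\qquad (u,v)\mapsto\iota(uv),
\end{equation}
for some $a,b$ and some isometric embedding $\iota:D^{a\times b}\to Z$.
\end{lemma}
\begin{proof}
For $P\in N$ we have $P=\Phi_M(P'(I-\Psi_M^{-1}))$, and $\Phi_M$ commutes with transposition. This gives the inclusion.

Assume equality, and write $N=D\oplus\mathfrak r$, where $\mathfrak r$ is the radical. Since $\mathfrak r$ is nilpotent, there is a vector $y\ne0$ with $P'y=0$ for all $P\in\mathfrak r$. The symmetric matrix $S=\Phi_M(yy^T)$ is nonzero and satisfies $PS=0$ for all $P\in\mathfrak r$. Therefore $S$ is orthogonal to $\mathfrak r+\mathfrak r^T$. So is $D$, because the elements of $D\mathfrak r$ are nilpotent and have trace zero. As $S\in D+\mathfrak r+\mathfrak r^T$, we conclude that $S\in D$. Then $S$ is invertible, so $\mathfrak r=0$ and $\range\Phi_M=D$.

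Now $h(y,w)=\Phi_M(yw^T)$ is a positive definite Hermitian form with values in $D$; indeed $h(\alpha_1'y,\alpha_2'w)=\alpha_1h(y,w)\bar\alpha_2$. Choose a $D$-basis $y_1,\ldots,y_b$ that is orthonormal for $h$. In the space on which the first components act, choose a $D$-basis $x_1,\ldots,x_a$ of unit vectors for which the spaces $Dx_i$ are mutually orthogonal. Then $x_i^T\alpha x_l=\delta_{il}\,{\rm Re}\,\alpha$. Define $\iota(X)=\sum_{i,j}x_i^TX_{ij}My_j$ for $X\in D^{a\times b}$. We find
\[
\|\iota(X)\|^2=\sum_{i,j,l,p}x_i^TX_{ij}\,h(y_j,y_p)\,\bar X_{lp}\,x_l=\sum_{i,j}|X_{ij}|^2 .
\]
For $x=\sum_i\bar u_ix_i$ and $y=\sum_jv_j'y_j$ we have $x^TMy=\iota(uv)$, as required.
\end{proof}

For the proof of Theorem \ref{thm:gap} we may assume that $T$ is concise. Suppose that every indecomposable summand of $T$ is of the form (\ref{eq:outer}), and that inequivalent summands have mutually orthogonal entries. Then $T$ is classical, with $k_t$ the multiplicities of the summands. So a table that is not classical falls into at least one of two cases, and we fix one that applies.

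\vspace{2mm}
{\bf Case I.} For some indecomposable summand $M_1$ the inclusion in Lemma \ref{lem:std} is strict. Put $M=M_1$ and $\cD=D_1$. Let $\cL$ be the orthogonal complement of $N+N^T$ in $\range\Phi_M$. For $X\in\cL$ define
\begin{equation}\label{eq:beta1}
\beta(X)=-\tfrac12XM+\tfrac12M\big(\Phi_M^\dagger(X)+\Psi_M^{-1}\Phi_M^*(X)\Psi_M^{-1}\big).
\end{equation}

{\bf Case II.} There are inequivalent indecomposable summands $M_1,M_2$ such that some entry of $M_1$ is not orthogonal to some entry of $M_2$. Then the space $\cL_0$ of all matrices $\sum_c(M_2)_c\,h\,(M_1)_c^T$, with $h$ real, is nonzero. Put $M=M_1\oplus M_2$ and $\cD=D_1\oplus D_2$, and define
\[
\cL=\left\{\begin{bmatrix}0&Y^T\\X&0\end{bmatrix}:X,Y\in\cL_0\right\},\qquad
\beta\begin{bmatrix}0&Y^T\\X&0\end{bmatrix}=\begin{bmatrix}0&0\\X&0\end{bmatrix}M .
\]

In both cases $T$ is equivalent to $M\oplus T_0$, where $T_0$ is concise or empty. The space $\cL\ne0$ is closed under transposition and under multiplication by $\cD$ on both sides. Let $\cB\subseteq\cL$ be a minimal nonzero subspace with these closure properties. The maps $\Phi_M$, $\Phi_M^*$ and $\Phi_M^\dagger$ commute with multiplication by $\cD$, and so does $\Psi_M$. Hence
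\begin{equation}\label{eq:equiv}
\beta(\alpha_1X\alpha_2)=\alpha_1\beta(X)\alpha_2'\qquad(\alpha_1,\alpha_2\in\cD).
\end{equation}

For $K\ge1$ let $A_0=M^{\oplus K}\in Z^{m\times n}$, and let $\cA=\cD^{K\times K}\subseteq\End(A_0)$. A symmetric $K\times K$ block matrix $g$ with blocks in $\cB$ is called {\em admissible}. For such $g$ let $B=\beta(g)$, formed block by block. By construction,
\begin{equation}\label{eq:tangent}
B=g_LA_0+A_0g_R\quad\mbox{with real $g_L,g_R$ of norm }O(\|g\|).
\end{equation}
Constants in $O(\cdot)$ depend only on $T$ and the choices just made. The symbol $O^*(\cdot)$ also hides a polynomial in $K$.

Let $P\in\cA$ be a projection. By the spectral theorem over $D_t$, some unitary element of $\cA$ makes $P$ diagonal. This change of bases fixes $A_0$, keeps $g$ admissible and, by (\ref{eq:equiv}), preserves the relation $B=\beta(g)$. Partition all matrices according to the ranges (index $1$) and kernels (index $2$) of $P$ and $P'$. Then $A_0=S_1\oplus S_2$, where $S_1$ and $S_2$ are direct sums of copies of the $M_t$. We call these copies {\em kept} and {\em dropped}, respectively. With $\sigma=\size(PA_0)=\rank P+\rank P'$, Lemma \ref{lem:cert} gives
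\begin{equation}\label{eq:base}
E(A_0;P,P')=\|S_2\|^2=m+n-\sigma .
\end{equation}

The perturbation $B$ has no first-order effect on these approximations:
\begin{equation}\label{eq:first}
\ip{P^\perp A_0}{B}=0\quad\mbox{for every projection }P\in\cA .
\end{equation}
In Case II this holds because $B$ only couples copies of $M_1$ with copies of $M_2$, while $P^\perp A_0$ has no such blocks. In Case I consider, for small $|\delta|$, the normalized matrices
\begin{equation}\label{eq:curve}
A_\delta=A_0\big[I-\Psi_{A_0}^{-1}+\delta\Phi_{A_0}^\dagger(g)\big].
\end{equation}
Here $G=I+\delta g$, and differentiation shows that $A_\delta=A_0+\delta B+\cdots$ with $B$ given by (\ref{eq:beta1}). By (\ref{eq:cert}) and (\ref{eq:base}), $E(A_\delta;P,P')$ is minimal at $\delta=0$. Its derivative there is $2\ip{P^\perp A_0}{B}$, which proves (\ref{eq:first}).

The second-order effect is described by
\begin{align*}
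q(\xi,\zeta)&=\|B_{21}-\xi S_1\|^2+\|B_{12}-S_1\zeta^T\|^2-2\ip{\xi S_1}{S_2\zeta},\\
F_g(P)&=\|B_{22}\|^2+\inf_{\xi,\zeta}q(\xi,\zeta),
\end{align*}
where $\xi$ and $\zeta$ range over real matrices of the appropriate dimensions.

\begin{lemma}\label{lem:exp}
The infimum in $F_g(P)$ is attained. Suppose that $\|g\|$ and $\|C\|$ are $O^*(1)$, where $C\in Z^{m\times n}$, and put
\[
A=A_0+\delta B+\delta^2C,\qquad F(P)=F_g(P)+2\ip{P^\perp A_0}{C}.
\]
Let $P_0\in\cA$ be a projection and $\sigma=\size(P_0A_0)$. For all $\delta>0$ below a suitable inverse polynomial in $K$,
\begin{equation}\label{eq:lower}
\tau_\sigma(A)^2\ge m+n-\sigma+\delta^2\inf_PF(P)-O^*(\delta^3),
\end{equation}
where $P$ ranges over all projections in $\cA$. Moreover, some restriction $Y$ of $P_0A_0$ satisfies
\begin{equation}\label{eq:upper}
\|A-Y\|^2\le m+n-\sigma+\delta^2F(P_0)+O^*(\delta^3).
\end{equation}
\end{lemma}
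\begin{proof}
Write $\theta_0=m+n-\sigma$ and $\Psi=\Psi_{A_0}$. Let $\Pi,\Pi'$ be any projections whose ranks add up to $\sigma$. We first show that there is a projection $P\in\cA$ with $\size(PA_0)=\sigma$ and
\begin{equation}\label{eq:growth}
E(A_0;\Pi,\Pi')\ge\theta_0+\kappa\rho^2,\qquad\rho=\|(\Pi,\Pi')-(P,P')\|,\qquad 1/\kappa=O(K).
\end{equation}

Let $V$ and $\Theta$ be as in Lemma \ref{lem:cert}. Consider the linear map $(X,Y)\mapsto XV-VY$ on pairs of symmetric matrices. Its kernel and $\cA$ generate a subalgebra of $\End(V)$ that is closed under transposition. This subalgebra meets the radical trivially, since $X^TX$ is nilpotent only for $X=0$. By Lemma \ref{lem:ks}(3) it equals $\cA$. So the kernel consists of the symmetric elements of $\cA$. The map splits over unordered pairs of block indices into copies of two fixed maps, so its nonzero singular values are bounded below independently of $K$. Projecting $(\Pi,\Theta)$ onto the kernel and rounding eigenvalues, we obtain from (\ref{eq:cert}) a projection $P\in\cA$ with
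\[
\|(\Pi,\Theta)-(P,P')\|^2=O\big(E(A_0;\Pi,\Pi')-\theta_0\big).
\]
If the left side is at least $1$, then (\ref{eq:growth}) holds with $P_0$ in place of $P$, because $\rho^2=O(K)$. Otherwise the ranks agree. Since $P'$ commutes with $\Psi$, we have $P'\Pi'^{\perp}=\Psi^{-1/2}P'\Theta^\perp\Psi^{1/2}\Pi'^{\perp}$. Thus $\|\Pi'-P'\|=O(\|\Theta-P'\|)$, and (\ref{eq:growth}) follows.

The term of order $\delta$ in $E(A;\Pi,\Pi')$ is $2\delta\ip{A_0-\Pi A_0\Pi'}{B}$. It vanishes at $(P,P')$ by (\ref{eq:first}). Therefore
\begin{equation}\label{eq:pert}
E(A;\Pi,\Pi')\ge\theta_0+\kappa\rho^2-O^*(\delta\rho+\delta^2),\qquad E(A;P,P')=\theta_0+O^*(\delta^2).
\end{equation}

Next, use the partition defined by a projection $P\in\cA$ with $\size(PA_0)=\sigma$. Let $\xi,\zeta=O^*(1)$ and
\begin{equation}\label{eq:chart}
Y=\begin{bmatrix}I\\\delta\xi\end{bmatrix}Y_1\begin{bmatrix}I\\\delta\zeta\end{bmatrix}^T,\qquad Y_1=S_1+\delta B_{11}+O^*(\delta^2).
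\end{equation}
The blocks of $A-Y$ are
\[
\begin{bmatrix}O^*(\delta^2)&\delta(B_{12}-S_1\zeta^T)+O^*(\delta^2)\\
\delta(B_{21}-\xi S_1)+O^*(\delta^2)&\ S_2+\delta B_{22}+\delta^2(C_{22}-\xi S_1\zeta^T)+O^*(\delta^3)\end{bmatrix}.
\]
By (\ref{eq:base}) and (\ref{eq:first}),
\begin{equation}\label{eq:taylor}
\|A-Y\|^2=\theta_0+\delta^2\big(\|B_{22}\|^2+q(\xi,\zeta)+2\ip{P^\perp A_0}{C}\big)+O^*(\delta^3).
\end{equation}
If $\Pi,\Pi'$ project onto the graphs of $\delta\xi$ and $\delta\zeta$, then $\Pi A\Pi'$ has the form (\ref{eq:chart}). So (\ref{eq:taylor}) also holds for $E(A;\Pi,\Pi')$.

By (\ref{eq:pert}), $E(A;\Pi,\Pi')\ge\theta_0-O^*(\delta^2)$ uniformly in $\Pi,\Pi'$. Letting $\delta\to0$ with $\xi,\zeta$ fixed, we see that $q$ is bounded below, so it attains its minimum. This applies to every projection in $\cA$, since $P_0$ is arbitrary. The function $q$ is a sum over the pairs formed by a dropped and a kept copy. Each term is one of at most four fixed quadratic forms in the corresponding blocks of $g$, $\xi$ and $\zeta$. Hence $q$ has a minimizer of norm $O(\|g\|)$.

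For (\ref{eq:upper}), take $P=P_0$, this minimizer, and
\[
Y_1=(I+\delta(g_L)_{11})\,S_1\,(I+\delta(g_R)_{11}).
\]
This choice has the form required in (\ref{eq:chart}) by (\ref{eq:tangent}), and $Y$ is a restriction of $S_1$. For (\ref{eq:lower}), let $(\Pi,\Pi')$ minimize $E(A;\cdot,\cdot)$. Then (\ref{eq:pert}) gives $\rho=O^*(\delta)$. So the ranges of $\Pi,\Pi'$ are graphs with $\xi,\zeta=O^*(1)$, and (\ref{eq:taylor}) applies.
\end{proof}

The failure of the product to be classical now shows up as a nonzero quadratic term.

\begin{lemma}\label{lem:gamma}
There are a constant $\gamma$ and linear maps $\Omega_0,\Omega$ of $\cB$, independent of $K$, such that
\begin{equation}\label{eq:F}
F_g(P)=\gamma\|P^\perp gP\|^2+\ip{P^\perp g}{\Omega_0g}+\ip{gP}{\Omega g-\gamma g}
\end{equation}
for all admissible $g$ and all projections $P\in\cA$. The maps act block by block. We have $\gamma>0$ in Case I and $\gamma<0$ in Case II.
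\end{lemma}
\begin{proof}
Let $X\in\cB$ be supported in the block whose rows belong to $M_t$ and whose columns belong to $M_u$, and identify matrices with their nonzero blocks. Put $Q_0(X)=\|\beta(X)\|^2$ and
\[
Q_1(X)=\min_{\xi,\zeta}\big\{\|\beta(X)-\xi M_u\|^2+\|\beta(X^T)-M_u\zeta^T\|^2-2\ip{\xi M_u}{M_t\zeta}\big\}.
\]
The minimum exists by Lemma \ref{lem:exp} with $K=2$. Both are quadratic forms. By (\ref{eq:equiv}) they are invariant under multiplication by elements of modulus one of $D_t$ on the left and of $D_u$ on the right. Summing over $t,u$, we obtain self-adjoint maps $\Omega_0,\Omega_1$ of $\cB$ that represent these forms and commute with multiplication by $\cD$ on both sides. For diagonal $P$, summing over pairs of copies gives
\[
F_g(P)=\ip{P^\perp gP^\perp}{\Omega_0g}+\ip{P^\perp gP}{\Omega_1g}=\ip{P^\perp g}{\Omega_0g}+\ip{P^\perp gP}{\Omega g},
\]
where $\Omega=\Omega_1-\Omega_0$. Both sides are invariant under unitary changes of basis in $\cA$, so this holds for all $P$.

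The self-adjoint map $X\mapsto\frac12(\Omega(X)+\Omega(X^T)^T)$ commutes with transposition and with $\cD$. By the minimality of $\cB$ it has only one eigenvalue, which we call $\gamma$. Hence $\Omega g-\gamma g$ is skew-symmetric, and so it is orthogonal to $PgP$. This proves (\ref{eq:F}).

In Case II, take $0\ne X\in\cB$ in the lower left block. Then
\[
2\gamma\|X\|^2=Q_1(X)+Q_1(X^T)-\|XM_1\|^2 .
\]
The choice $\xi=X$, $\zeta=0$ gives $Q_1(X)\le0$. The choice $\xi=0$ gives $Q_1(X^T)\le\min_\zeta\|XM_1-M_2\zeta^T\|^2$. This minimum is less than $\|XM_1\|^2$, because $X=\sum_c(M_2)_ch(M_1)_c^T$ for some $h$, and then $\ip{XM_1}{M_2h}=\|X\|^2>0$. Thus $\gamma<0$.

In Case I, let $K=4$ and $g=\diag(g_0,0)$, where $g_0\ne0$ is admissible for $K=2$. Expand the curve (\ref{eq:curve}) as $A_\delta=A_0+\delta B+\delta^2C+O(\delta^3)$, and define $F$ with this $C$. Given $P$, let $\Pi_\delta,\Pi_\delta'$ project onto the graphs of $\delta\xi,\delta\zeta$, where $(\xi,\zeta)$ minimizes $q$. Applying (\ref{eq:cert}) to $A_\delta$ and using (\ref{eq:taylor}), we get, with a fixed $\lambda>0$,
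\[
\delta^2F(P)+O(\delta^3)\ge\lambda\|\Pi_\delta V_\delta-V_\delta\Theta_\delta\|^2 .
\]
So $F(P)\ge0$. Suppose that $F(P)=0$. We have $V_\delta=(I+\delta g)^{-1/2}A_0R_\delta$ with $R_\delta$ and its inverse bounded. Consequently $(I+\delta g)^{1/2}\Pi_\delta(I+\delta g)^{-1/2}$ is within $o(\delta)$ of $N^{K\times K}$. Its derivative at $0$ therefore lies in $N^{K\times K}$. This derivative is the sum of a symmetric matrix and the skew-symmetric matrix $\frac12(gP-Pg)$. Subtracting the transpose, we see that the blocks of $gP-Pg$ lie in $N+N^T$. They also lie in $\cB$, which is orthogonal to $N+N^T$. Thus $F(P)=0$ implies $gP=Pg$.

Now consider the projections
\[
P_1=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad P_2=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad P_\pm=\frac12\begin{bmatrix}I&\pm I\\\pm I&I\end{bmatrix}.
\]
The matrix $A_\delta$ is block diagonal with normalized blocks. So $E(A_\delta;P_i,P_i')$ is constant in $\delta$, and $F(P_1)=F(P_2)=0$. The projections $P_\pm$ do not commute with $g$, so $F(P_\pm)>0$. Since $P_++P_-=P_1+P_2$, the affine terms of $F$ cancel in
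\[
0<F(P_+)+F(P_-)-F(P_1)-F(P_2)=\gamma\big(\|P_+^\perp gP_+\|^2+\|P_-^\perp gP_-\|^2\big).
\]
Hence $\gamma>0$.
\end{proof}

The quadratic term, together with a linear one, can express a maximum cut.

\begin{lemma}\label{lem:cut}
There is $r\in\{1,2\}$ with the following property. For a balanced graph $\cG$ on $\nu$ vertices and $K=r\nu$, one can construct an admissible $g$ and a real symmetric $W$, both of norm $O^*(1)$, such that the function
\[
f(P)=\|P^\perp gP\|^2-\varepsilon\tr(WP)
\]
satisfies $f(P)\ge-\varepsilon^2\mc(\cG)-O^*(\varepsilon^3)$ for every projection $P\in\cA$. Some projection with rank $K/2$ in each factor $D_t^{K\times K}$ satisfies $f(P)\le-\varepsilon^2\mc(\cG)+O^*(\varepsilon^3)$. Here $\varepsilon>0$ is any number below a suitable inverse polynomial in $K$.
\end{lemma}
\begin{proof}
If $\cB$ contains a nonzero symmetric matrix, call it $g_1$ and put $r=1$. This always happens in Case II. Otherwise put $r=2$ and $g_1=\left[\begin{smallmatrix}0&X^T\\X&0\end{smallmatrix}\right]$ with $0\ne X\in\cB$. Let $\cA_1=\cD^{r\times r}$.

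No projection in $\cA_1$ other than $0$ and $I$ commutes with $g_1$. For $r=1$, the only candidates are the identities of $D_1$ and $D_2$ in Case II, where $g_1$ is off-diagonal. For $r=2$, diagonalizing such a projection would make $g_1$ block diagonal with symmetric blocks in $\cB$, hence zero. It follows that a symmetric element of $\cA_1$ commuting with $g_1$ is a real scalar.

We claim that for $s,t\in[1,2]$ and $z\in\cA_1$,
\begin{equation}\label{eq:sep}
|s-t|\,\|z\|=O(\|\varrho\|),\qquad\varrho=tg_1z-szg_1 .
\end{equation}
We may assume $\|z\|=1$. We have
\[
s(g_1z^Tz-z^Tzg_1)=z^T\varrho-\varrho^Tz,\qquad t(g_1zz^T-zz^Tg_1)=\varrho z^T-z\varrho^T .
\]
So $z^Tz$ and $zz^T$ are within $O(\|\varrho\|)$ of scalars. By their traces, both are within $O(\|\varrho\|)$ of $I/\tr I$. Therefore
\[
t^2\|g_1z\|^2-s^2\|zg_1\|^2=(t^2-s^2)\|g_1\|^2/\tr I+O(\|\varrho\|).
\]
The left side is itself $O(\|\varrho\|)$, and (\ref{eq:sep}) follows.

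Put $s_i=1+i/\nu$ and $g=\diag(s_1g_1,\ldots,s_\nu g_1)$. For $i\ne j$ let
\[
\omega_{ij}=\max_{z\in\cA_1}\big\{2\tr z-\|s_jg_1z-s_izg_1\|^2\big\}.
\]
By (\ref{eq:sep}), the maximizer and $\omega_{ij}$ are $O(\nu^2)$. Scalar choices of $z$ show that $\omega_{ij}$ is bounded below by a positive constant, and $z\mapsto z^T$ shows that $\omega_{ij}=\omega_{ji}$. Let $W$ have the blocks $w_{ij}I$, where $w_{ij}=\omega_{ij}^{-1/2}$ if $ij$ is an edge and $w_{ij}=0$ otherwise.

For a vertex set $U$, let $P_U$ be the block diagonal projection with block $I$ for $i\in U$ and $0$ otherwise. We have $\|P^\perp gP\|^2=\frac12\|gP-Pg\|^2$. The diagonal blocks of this commutator control the distances of the $P_{ii}$ from scalars. By (\ref{eq:sep}), its other blocks control the $P_{ij}$. Rounding the scalars, we find a set $U$ with
\[
\|P-P_U\|=O\big(\nu\|P^\perp gP\|\big).
\]
Also $\tr(WP_U)=0$ and $f(P_U)=0$. So a minimizer of $f$ satisfies $\|P-P_U\|=O^*(\varepsilon)$. Its range is then the graph of $\varepsilon z$ for some $z\in P_U^\perp\cA P_U$ of norm $O^*(1)$.

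For any such $z$, the projection onto the graph lies in $\cA$, has the same ranks in the factors as $P_U$, and equals $P_U+\varepsilon(z+z^T)+O^*(\varepsilon^2)$. Hence
\[
f(P)=\varepsilon^2\sum_{i\in U,\ j\notin U}\big(\|s_jg_1z_{ji}-s_iz_{ji}g_1\|^2-2w_{ij}\tr z_{ji}\big)+O^*(\varepsilon^3).
\]
Each summand has minimum $-w_{ij}^2\omega_{ij}$, which is $-1$ for an edge and $0$ otherwise. This gives the lower bound. For the upper bound, take a maximum cut with $|U|=\nu/2$ and the minimizing blocks $z_{ji}$.
\end{proof}

It remains to correct the sign in Case II. There, let $\widetilde P$ be obtained from $P$ by replacing its component in $D_2^{K\times K}$ by the complementary projection. Since $g$ only couples the two factors,
\[
\|P^\perp gP\|^2+\|\widetilde P^\perp g\widetilde P\|^2=\tfrac12\|g\|^2 .
\]
In Case I put $\widetilde P=P$. In both cases $P\mapsto\widetilde P$ is an affine involution, and it preserves the property of having rank $K/2$ in each factor. By Lemma \ref{lem:gamma}, the quadratic terms in $|\gamma|f(\widetilde P)-F_g(P)$ cancel. Thus
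\begin{equation}\label{eq:affine}
|\gamma|f(\widetilde P)-F_g(P)=\tr(P^\perp W_1)-\theta_1,
\end{equation}
where the real matrix $W_1$ and the number $\theta_1$ are read off from (\ref{eq:F}). Both are $O^*(1)$, uniformly for $\varepsilon\le1$. The whole reduction is as follows.

\begin{algorithm}\label{alg}
{\rm The input is a balanced graph $\cG$ with $\nu$ vertices, and positive parameters $\varepsilon,\delta,R$.
\begin{enumerate}
\item Set $K=r\nu$, $k=K/2$ and $A_0=M^{\oplus K}$. Construct $g$ and $W$ as in Lemma \ref{lem:cut}.
\item Compute $W_1$ and $\theta_1$ from (\ref{eq:affine}), and set $C=\frac12W_1\Phi_{A_0}(I)^{-1}A_0$.
\item Set $A=A_0+\delta\beta(g)+\delta^2C$.
\item Return $k$, $\widehat A=A\oplus RT_0^{\oplus k}$, $\theta=k\size(M)+\delta^2\theta_1$ and $\Delta=|\gamma|\delta^2\varepsilon^2$.
\end{enumerate}}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
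Let $\sigma=k\size(M)$, so that $m+n-\sigma=\sigma$. The choice of $C$ gives $2\ip{P^\perp A_0}{C}=\tr(P^\perp W_1)$, and hence $F(P)=\theta_1+|\gamma|f(\widetilde P)$. If $P$ has rank $k$ in each factor, then $PA_0$ is a restriction of $M^{\oplus k}$ of size $\sigma$. Lemmas \ref{lem:exp} and \ref{lem:cut} therefore give a restriction $Y$ of $M^{\oplus k}$ such that
\begin{equation}\label{eq:core}
\theta-\Delta\mc(\cG)-\eta\le\tau_\sigma(A)^2\le\|A-Y\|^2\le\theta-\Delta\mc(\cG)+\eta,\qquad\eta=O^*(\delta^2\varepsilon^3+\delta^3).
\end{equation}
The matrix $Y\oplus RT_0^{\oplus k}$ is a restriction of $T^{\oplus k}$. So $d_k(\widehat A)\le\|A-Y\|$.

Next we show that, for $R$ above a suitable polynomial in $K$,
\begin{equation}\label{eq:freeze}
\tau_{k\size(T)}(\widehat A)\ge\tau_\sigma(A)-O^*(1/R).
\end{equation}
There is nothing to prove if $T_0$ is empty. Otherwise let $T_0^{\oplus k}$ be $m_0\times n_0$, and let $\widehat Y=(Y_{ij})_{i,j=1,2}$ have size at most $k\size(T)=\sigma+m_0+n_0$. We may assume $\|\widehat A-\widehat Y\|\le\|A\|=O^*(1)$. Let $\mathbf Y_{ij}$ denote $Y_{ij}$ with its slices side by side. Since $T_0$ is concise, $\mathbf Y_{22}$ has full row rank and $\|\mathbf Y_{22}^\dagger\|=O^*(1/R)$. The other three blocks are $O^*(1)$. If this unfolding of $\widehat Y$ has rank $m_0+a$, then
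\[
\rank\big(\mathbf Y_{11}-\mathbf Y_{12}\mathbf Y_{22}^\dagger\mathbf Y_{21}\big)\le a .
\]
So $\|\Pi^\perp Y_{11}\|=O^*(1/R)$ for a projection $\Pi$ of rank at most $a$. In the same way, the other unfolding has rank $n_0+b$, and $\|Y_{11}\Pi'^{\perp}\|=O^*(1/R)$ for some $\Pi'$ of rank at most $b$. As $a+b\le\sigma$, the block $Y_{11}$ is within $O^*(1/R)$ of a matrix of size at most $\sigma$. Since $\|\widehat A-\widehat Y\|\ge\|A-Y_{11}\|$, we obtain (\ref{eq:freeze}).

Now choose $\varepsilon$, then $\delta$, then $1/R$ as sufficiently small inverse polynomials in $\nu$. Then (\ref{eq:core}) and (\ref{eq:freeze}) give (\ref{eq:gap}) with $\frac18$ in place of $\frac14$.

Finally we check the cost. The objects $M$, $T_0$, $\cD$, $\cB$, $\beta$, $\Omega_0$, $\Omega$, $\gamma$ and $g_1$ do not depend on $\cG$. Their defining properties are first-order conditions in finitely many real variables with algebraic coefficients. By the Tarski--Seidenberg principle \cite{bcr}, they can be chosen with algebraic coordinates. Algorithm \ref{alg} uses these constants, rational operations, linear systems of fixed order with polynomially bounded condition numbers, and square roots of numbers bounded away from zero. Its output can therefore be rounded, in polynomial time, to rationals accurate enough to preserve (\ref{eq:gap}).
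\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) Apply the adjoint of $\iota$ to each entry of $A$, and arrange the blocks with index $t$ in a matrix $A^{(t)}\in D_t^{ma_t\times nb_t}$. Since $\varphi$ and $\psi$ are surjective, $Y$ has rank at most $k$ over $\mu$ exactly when its entries lie in the range of $\iota$ and $\rank Y^{(t)}\le kk_t$ for all $t$. The squared error is a constant plus $\sum_t\|A^{(t)}-Y^{(t)}\|^2$, so Lemma \ref{lem:ey} applies to each term. The singular values of $A^{(t)}$ are those of its real counterpart, up to repetition. They can be computed to $\ell$ bits in polynomial time.

(2) Multiply the matrix $\widehat A$ of Theorem \ref{thm:gap} by an integer $L$ and round its entries to integers. An estimate of $d_k$ for the new matrix with error at most $1$ gives $d_k(\widehat A)^2$ with error $O^*(1/L)$. For polynomially large $L$ this is less than $\Delta/4$, and (\ref{eq:gap}) determines $\mc(\cG)$. Lemma \ref{lem:mc} completes the proof.
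\end{proof}

\begin{remark}\upshape
In case (2), unless ${\rm P}={\rm NP}$, no algorithm finds factors with error at most $d_k(A)+\epsilon\|A\|$ in time polynomial in $1/\epsilon$ and the input length. The same proof gives hardness for every family of cones that contain the restrictions of $T^{\oplus k}$ and consist of matrices of size at most $k\size(T)$.
\end{remark}

\section{Examples and Applications}\label{sec4}
Throughout this section structure constants are algebraic, the rank is part of the input, and NP-hardness has the meaning of Theorem \ref{thm:main}(2). We first express the criterion for algebras. The {\em real counterpart} $\Gamma_x$ of an element $x$ is the matrix of $y\mapsto xy$ in an orthonormal basis.

\begin{proposition}\label{prop:alg}
The product of a finite-dimensional real algebra with identity and an inner product, not assumed associative, is classical if and only if the set of real counterparts is closed under multiplication and transposition.
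\end{proposition}
\begin{proof}
Let the product be classical. Since there is an identity, $\varphi$, $\psi$ and $\iota$ are bijective, and $\iota^{-1}(x)=\varphi(x)\psi(1)=\varphi(1)\psi(x)$. So all blocks of $\varphi(1)$ and $\psi(1)$ are square and invertible, and
\[
\iota^{-1}(xy)=\varphi(x)\varphi(1)^{-1}\iota^{-1}(y).
\]
The isometry $\iota$ thus identifies the $\Gamma_x$ with all left multiplications of $\bigoplus_tD_t^{a_t\times a_t}$. These are closed under products and adjoints.

Conversely, applying $\Gamma_x\Gamma_y=\Gamma_z$ to the identity gives $z=xy$. So $x\mapsto\Gamma_x$ is an isomorphism onto a real matrix algebra closed under transposition. Such an algebra is isomorphic to $\bigoplus_tD_t^{a_t\times a_t}$, with transposition corresponding to the conjugate transpose \cite{goodearl}. In these coordinates
\[
\|x\|^2=\ip{x^*x}{1}=\sum_t{\rm Re}\tr(x_t^*x_tH_t)
\]
for Hermitian matrices $H_t$, which must be positive definite. Take $\varphi(x)=x$, $\psi(y)=(y_tH_t^{1/2})_t$ and $\iota=\psi^{-1}$.
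\end{proof}

\begin{example}\upshape
The octonions are not associative. The dual numbers and the dual quaternions have a nonzero nilpotent ideal, which a matrix algebra closed under transposition cannot have. For these three algebras, low-rank approximation is NP-hard for every inner product. For $\HH$, closure under transposition forces $\Gamma_x^T=\Gamma_{\bar x}$, and then $\|x\|=|x|\,\|1\|$. So every inner product on $\HH$ other than a multiple of the usual one makes the problem NP-hard. For a tubal product, the criterion says that the rows of the transform are mutually orthogonal, which is the condition of \cite{mor}. Every other fixed transform gives an NP-hard problem.
\end{example}

\begin{example}\label{ex:color}\upshape
Represent a color image by a pure quaternion matrix $A$, and store factors $U\in\HH^{m\times k}$ and $V\in\HH^{n\times k}$ as in \cite{mb}, with the singular values absorbed into $U$. The displayed image is ${\rm Im}(UV^*)$. Maximizing its peak signal-to-noise ratio, before any rounding of pixel values, means minimizing
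\[
\|A-{\rm Im}(UV^*)\| .
\]
This is low-rank approximation over $\mu(u,v)={\rm Im}(u\bar v)$, with $d=3$. For every $z\ne0$ the bilinear form $\ip{z}{\mu(u,v)}$ is nondegenerate. If $\mu$ were classical, $\iota$ would therefore be surjective. Taking for $z$ the image of a matrix unit, we would see that there is only one index $t$ and that $a_t=b_t=1$. Then $d\in\{1,2,4\}$, a contradiction. Hence the problem is NP-hard, although minimizing $\|A-UV^*\|$ takes a single quaternion SVD.
\end{example}

For the next two examples, note that a table in Case II is never classical. Indeed, the table of (\ref{eq:outer}) has rank one as a block matrix over $D$, so it is indecomposable. By Lemma \ref{lem:ks}(1), inequivalent indecomposable summands of a classical table must therefore have orthogonal entries.

\begin{example}\upshape
The problem of \cite{sdn} asks for a nearest {\em pure} quaternion matrix of prescribed quaternion rank to a pure quaternion matrix. Let
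\[
T=[\,\mathbf i\ \ \mathbf j\ \ \mathbf k\,]\oplus[\,\mathbf i\ \ \mathbf j\ \ \mathbf k\,]^T .
\]
This table has size $8$ and falls into Case II. Restrictions of $T^{\oplus k}$ are pure and have quaternion rank at most $2k$. Now let $Y=UV^*$ be pure, where $U$ and $V$ have $2k$ columns. Place the four real parts of $U$ side by side in $U_\R\in\R^{m\times8k}$, and form $V_\R$ likewise. Then $U_\R V_\R^T={\rm Re}\,Y=0$, so
\[
\size(Y)\le\rank U_\R+\rank V_\R\le8k .
\]
The distance to the pure matrices of rank at most $2k$ thus lies between $\tau_{8k}$ and $d_k$. By Theorem \ref{thm:gap}, computing it is NP-hard.
\end{example}

\begin{example}\upshape
Let $d=2$, and let $T$ be the diagonal table with entries $(1,0)$ and $(1,1)$. It has size $4$ and falls into Case II. Restrictions of $T^{\oplus k}$ have tensor rank at most $2k$, and tensors of that rank have size at most $4k$. So best low-rank approximation is NP-hard already for real $m\times n\times2$ tensors.
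\end{example}

\begin{example}\upshape
Fix a rational matrix $w\in\R^{a\times b}$ with nonnegative entries, whose positive entries form a connected bipartite graph on all rows and columns. Consider minimizing $\sum_{i,j}w_{ij}^2\|A_{ij}-Y_{ij}\|^2$ over real $a\times b$ block matrices $Y$ of rank at most $k$. This is approximation over $\mu(u,v)=(w_{ij}u_iv_j)_{w_{ij}>0}$. The endomorphisms of its table are diagonal, and by connectedness they are scalar. So the table is indecomposable. If it is classical, then $\|\mu(u,v)\|=\|\varphi(u)\|\,\|\psi(v)\|$, and $w$ has rank one. The converse is clear. Thus the problem is NP-hard for every such pattern of rank at least two. This includes a $2\times2$ block matrix with one missing block.
\end{example}

\section{Conclusions}\label{sec5}
We have shown that least squares low-rank approximation over a fixed bilinear product with algebraic structure constants, with the rank in the input, either reduces to real, complex and quaternion SVDs or is NP-hard to inverse polynomial accuracy. For color images, the undisplayed real part is what makes the quaternion model tractable: ignoring it in the error, or requiring it to vanish, leads to an NP-hard problem. These are worst-case statements, and the rank grows with the dimension in our instances. They do not concern a fixed rank or a fixed relative accuracy. It remains open which products outside the classical family admit a constant-factor approximation in polynomial time, and whether a similar dichotomy holds for other norms.

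\end{document}
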